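# A One-Inequality Proof for the General Polyhedral Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage robust linear programs with uncertain right-hand side in which the costs, the first-stage matrices and the fixed part of the right-hand side are nonnegative. The General Polyhedral Approximation (GPA) of Grunau, Niemann and Stiller solves several small linear programs on points of a scaled uncertainty set $\beta\,\mathcal U$, $\beta\ge1$, and adds their first-stage solutions with suitable weights $\sigma_i$. Their main theorem states that this gives a $\beta\sum_i\sigma_i$-approximation. We prove the theorem in full from a single one-line inequality, applied twice. The proof needs no domination lemma and no separate estimate of the second-stage cost. It also allows each linear program its own scaling factor $\beta_i\ge1$, which gives the factor $\sum_i\sigma_i\beta_i$. For down-monotone polytopes $\mathcal U$ and smallest possible $\beta_i$, this is the exact worst-case ratio of GPA.

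**Keywords:** Robust Optimization · Two-Stage Robust Optimization · Linear Programming · Approximation Algorithm

## 1 Introduction

A solution of a two-stage robust linear program consists of a decision $\boldsymbol x$, taken in advance, and a reaction $\boldsymbol y(\boldsymbol h)$ to each scenario $\boldsymbol h$ of an uncertainty set $\mathcal U$. It is charged for its most expensive scenario. Common uncertainty sets have too many vertices to treat one by one, so $\mathcal U$ is often replaced by a few artificial scenarios.

In the General Polyhedral Approximation (GPA) of Grunau, Niemann and Stiller [4], these artificial scenarios lie in $\beta\,\mathcal U$ and are split into blocks. Each block is solved on its own, and the first-stage decisions are added with weights $\sigma_i$. The main theorem [4, Theorem 1] says that the outcome is feasible and costs at most $\beta\sum_i\sigma_i$ times the optimum.

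The proof in [4] contains three calculations: one for each of the two families of constraints, and one for the cost. It then passes from the linear program of a block to the two-stage problem over the convex hull of that block, and from there to the two-stage problem over the convex hull of all blocks. Finally, it returns to $\mathcal U$ by a domination lemma of Ben-Tal, El Housni and Goyal [1], whose extension to the model of [4] is left to the reader.

**Our Results.** We replace all of these steps by one inequality (Lemma 1). As in [4], the costs, the first-stage matrices and the fixed right-hand side are nonnegative, and the second-stage matrices are arbitrary. The proof rests on two observations.

First, a bound $w$ on the second-stage cost is a first-stage variable, and its coefficient in $w-\boldsymbol d^T\boldsymbol y\ge0$ is nonnegative. It can therefore be combined with the same weights $\sigma_i$ as $\boldsymbol x$. The cost estimate then becomes one row of the feasibility statement. Second, passing from $\mathcal U$ to a block and passing from the blocks back to $\mathcal U$ are the same operation, namely a nonnegative combination of total weight at least one. No auxiliary two-stage problem has to be introduced.

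The proof works for every nonempty $\mathcal U$ with finite optimal value, and it gives the factor $\sum_i\sigma_i\beta_i$ if block $i$ lies in $\beta_i\,\mathcal U$ with $\beta_i\ge1$ (Theorem 1). Independently of this proof, we show that the factor is attained whenever $\mathcal U$ is a down-monotone polytope and the $\beta_i$ are smallest possible (Theorem 2).

**Related Work.** The method and the factor $\beta\sum_i\sigma_i$ are due to [4], and Lemma 1 abstracts the feasibility calculation in [4, Lemma 2]. That calculation extends the analysis of a simplex-based policy in [1, Theorem 2.6], which also treats feasibility, cost and domination separately. Rescaling a solution by $\beta$ is the argument behind the domination lemma [1, Theorem 2.3].

Moving the objective into the constraints is a standard normalization in adjustable robust optimization, see Ben-Tal et al. [2], and the variable $w$ already occurs in the linear programs of [1, 4]. What we add is to carry $w$ through the combination step, so that one statement does the work of all the others.

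Thomä, Walther and Schiffer [5] use a single constraint system for a multi-stage model. They prove a domination theorem and take convex combinations of the vertex solutions of one linear program, whereas GPA combines first-stage decisions that were computed independently. For single-stage problems with uncertain costs, Fairbrother, Goerigk and Khosravi [3] obtain a product of two factors by comparing two scenario sets in both directions. Our two applications of Lemma 1 follow the same pattern.

**Notation.** Bold letters denote vectors and matrices, and inequalities between them hold entrywise. We write $[N]=\{1,\dots,N\}$ and $\beta\,\mathcal U=\{\beta\boldsymbol h\mid\boldsymbol h\in\mathcal U\}$. A tuple such as $(\boldsymbol x,w)$ is read as a column vector when it is multiplied by a matrix.

## 2 General Polyhedral Approximation (GPA)

This section recalls the problem and the method of [4] and then proves the approximation factor. For a nonempty set $\mathcal U\subseteq\mathbb R^m$, the problem is

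$$
\begin{aligned}
z_{AR}(\mathcal U)=\inf_{\boldsymbol x,\,\boldsymbol y(\cdot)}\ &\boldsymbol c^T\boldsymbol x+\sup_{\boldsymbol h\in\mathcal U}\boldsymbol d^T\boldsymbol y(\boldsymbol h)\\
\text{s.t. }\ &\boldsymbol A\boldsymbol x+\boldsymbol B\boldsymbol y(\boldsymbol h)\ge\boldsymbol h &&\forall\boldsymbol h\in\mathcal U,\\
&\boldsymbol C\boldsymbol x+\boldsymbol D\boldsymbol y(\boldsymbol h)\ge\boldsymbol b &&\forall\boldsymbol h\in\mathcal U,\\
&\boldsymbol x\ge\boldsymbol 0,\quad\boldsymbol y(\boldsymbol h)\ge\boldsymbol 0 &&\forall\boldsymbol h\in\mathcal U.
\end{aligned}\tag{1}
$$

Here $\boldsymbol A,\boldsymbol C,\boldsymbol b,\boldsymbol c,\boldsymbol d$ are nonnegative and $\boldsymbol B,\boldsymbol D$ are arbitrary. We assume that (1) has a solution of finite cost.

GPA is given points $\boldsymbol v_{ij}\in\mathbb R^m$, where $i\in[N]$ is the block and $j\in[M_i]$. It is also given functions $\alpha_{ij}:\mathcal U\to[0,1]$ with

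$$
\sum_{i,j}\alpha_{ij}(\boldsymbol h)\,\boldsymbol v_{ij}\ge\boldsymbol h
\qquad\text{and}\qquad
\sum_{i,j}\alpha_{ij}(\boldsymbol h)\ge1
\qquad\forall\boldsymbol h\in\mathcal U.\tag{2}
$$

For each block $i$, it computes an optimal solution of the linear program

$$
\begin{aligned}
z_i=\min\ &\boldsymbol c^T\boldsymbol x_i+w_i\\
\text{s.t. }\ &\boldsymbol A\boldsymbol x_i+\boldsymbol B\boldsymbol y_{ij}\ge\boldsymbol v_{ij} &&\forall j\in[M_i],\\
&\boldsymbol C\boldsymbol x_i+\boldsymbol D\boldsymbol y_{ij}\ge\boldsymbol b &&\forall j\in[M_i],\\
&w_i-\boldsymbol d^T\boldsymbol y_{ij}\ge0 &&\forall j\in[M_i],\\
&\boldsymbol x_i\ge\boldsymbol 0,\quad\boldsymbol y_{ij}\ge\boldsymbol 0 &&\forall j\in[M_i].
\end{aligned}\tag{3}
$$

With $\sigma_i=\sup_{\boldsymbol h\in\mathcal U}\sum_j\alpha_{ij}(\boldsymbol h)$, it returns

$$
\hat{\boldsymbol x}=\sum_i\sigma_i\boldsymbol x_i,
\qquad
\hat{\boldsymbol y}(\boldsymbol h)=\sum_{i,j}\alpha_{ij}(\boldsymbol h)\,\boldsymbol y_{ij}.\tag{4}
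$$

For the analysis, we make the cost bound $w$ part of the first stage. Put $\boldsymbol u=(\boldsymbol x,w)$, $\boldsymbol g=(\boldsymbol c,1)$ and

$$
\boldsymbol P=\begin{pmatrix}\boldsymbol A&\boldsymbol 0\\ \boldsymbol C&\boldsymbol 0\\ \boldsymbol 0^T&1\end{pmatrix},\qquad
\boldsymbol Q=\begin{pmatrix}\boldsymbol B\\ \boldsymbol D\\ -\boldsymbol d^T\end{pmatrix},\qquad
\boldsymbol r(\boldsymbol h)=\begin{pmatrix}\boldsymbol h\\ \boldsymbol b\\ 0\end{pmatrix}.
$$

We say that a pair $(\boldsymbol u,\boldsymbol y)$ *covers* $\boldsymbol h$ if it is nonnegative and $\boldsymbol P\boldsymbol u+\boldsymbol Q\boldsymbol y\ge\boldsymbol r(\boldsymbol h)$. This means exactly that $(\boldsymbol x,\boldsymbol y)$ is feasible for the scenario $\boldsymbol h$ and $\boldsymbol d^T\boldsymbol y\le w$, since $w\ge0$ then follows from $\boldsymbol d\ge\boldsymbol 0$.

Thus (1) and (3) both minimize $\boldsymbol g^T\boldsymbol u$. In (1) all points of $\mathcal U$ must be covered, and in (3) all points of block $i$. In both, $\boldsymbol u$ is common to all points and $\boldsymbol y$ may depend on the point.

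**Lemma 1.** *Let $(\boldsymbol u_k,\boldsymbol y_k)$ cover $\boldsymbol h_k$ for finitely many $k$, and let $\lambda_k\ge0$ with $\sum_k\lambda_k\ge1$. If $\boldsymbol u\ge\sum_k\lambda_k\boldsymbol u_k$ and $\boldsymbol h\le\sum_k\lambda_k\boldsymbol h_k$, then $(\boldsymbol u,\sum_k\lambda_k\boldsymbol y_k)$ covers $\boldsymbol h$.*

*Proof.* The pair is nonnegative, and

$$
\boldsymbol P\boldsymbol u+\boldsymbol Q\sum_k\lambda_k\boldsymbol y_k
\ \ge\ \sum_k\lambda_k(\boldsymbol P\boldsymbol u_k+\boldsymbol Q\boldsymbol y_k)
\ \ge\ \sum_k\lambda_k\,\boldsymbol r(\boldsymbol h_k)
\ \ge\ \boldsymbol r(\boldsymbol h).
$$

The first step uses $\boldsymbol P\ge\boldsymbol 0$. The last uses the assumption on $\boldsymbol h$, together with $\boldsymbol b\ge\boldsymbol 0$ and $\sum_k\lambda_k\ge1$. ∎

We apply the lemma once to go from $\mathcal U$ to the blocks and once to come back.

**Theorem 1.** *Suppose that (2) holds and that $\boldsymbol v_{ij}\in\beta_i\,\mathcal U$ for all $i,j$, where $\beta_i\ge1$. Then the programs (3) have optimal solutions. For any choice of these, the pair (4) is feasible for (1), and its worst-case cost is at most*

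$$
\sum_i\sigma_iz_i\ \le\ \Big(\sum_i\sigma_i\beta_i\Big)\,z_{AR}(\mathcal U).
$$

*In particular, if all $\beta_i$ equal $\beta$, it is a $\big(\beta\sum_i\sigma_i\big)$-approximation.*

*Proof.* Take any $\boldsymbol u$ and $\boldsymbol y(\cdot)$ such that $(\boldsymbol u,\boldsymbol y(\boldsymbol h))$ covers $\boldsymbol h$ for all $\boldsymbol h\in\mathcal U$. Since $\boldsymbol v_{ij}/\beta_i\in\mathcal U$, Lemma 1 with the single weight $\beta_i$ shows that $\big(\beta_i\boldsymbol u,\ \beta_i\boldsymbol y(\boldsymbol v_{ij}/\beta_i)\big)$ covers $\boldsymbol v_{ij}$. So (3) has a solution of cost $\beta_i\,\boldsymbol g^T\boldsymbol u$, and as its objective is nonnegative, it has an optimal one. Taking the infimum over $\boldsymbol u$ and $\boldsymbol y(\cdot)$ gives $z_i\le\beta_i\,z_{AR}(\mathcal U)$.

Now let $\boldsymbol u_i=(\boldsymbol x_i,w_i)$ and $\boldsymbol y_{ij}$ be optimal for (3), so that $(\boldsymbol u_i,\boldsymbol y_{ij})$ covers $\boldsymbol v_{ij}$. Put $\hat{\boldsymbol u}=\sum_i\sigma_i\boldsymbol u_i$. For every $\boldsymbol h\in\mathcal U$, the definition of $\sigma_i$ gives $\hat{\boldsymbol u}\ge\sum_{i,j}\alpha_{ij}(\boldsymbol h)\,\boldsymbol u_i$. By (2), Lemma 1 applies with the weights $\alpha_{ij}(\boldsymbol h)$ and shows that $(\hat{\boldsymbol u},\hat{\boldsymbol y}(\boldsymbol h))$ covers $\boldsymbol h$. Hence (4) is feasible and costs at most $\boldsymbol g^T\hat{\boldsymbol u}=\sum_i\sigma_iz_i$. ∎

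*Remark 1 (The Original Statement).* In [4], the $\boldsymbol v_{ij}$ are the vertices of a polytope $\mathcal V\subseteq\beta\,\mathcal U$ with $\beta\ge1$. The case $\beta_i=\beta$ therefore contains both Lemma 2 and Theorem 1 of [4]. The further assumptions made there are not needed: that $\mathcal V$ dominates $\mathcal U$, and that $\mathcal U$ is a convex, full-dimensional, down-monotone subset of the unit cube containing the unit vectors. For the simplex-based policy, it was already observed in [1, Theorem 2.7] that a condition on the weights can replace domination.

*Remark 2 (A Posteriori Approximation Factor).* The first half of the proof gives $z_{AR}(\mathcal U)\ge\max_i z_i/\beta_i$. If some $z_i$ is positive, the ratio achieved on a given instance is therefore at most

$$
\frac{\sum_i\sigma_iz_i}{\max_i z_i/\beta_i}.
$$

For equal $\beta_i$, this is the bound of [4, Remark 1].

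## 3 Attaining the Approximation Factor

This section shows that the short proof loses nothing on down-monotone polytopes, which include the budgeted uncertainty sets. A set $\mathcal U\subseteq\mathbb R^m_+$ is *down-monotone* if it contains every nonnegative vector that lies below one of its points.

**Theorem 2.** *Let $\mathcal U\subseteq\mathbb R^m_+$ be a nonempty down-monotone polytope. Let $\boldsymbol v_{ij}$, $\alpha_{ij}$ and $\beta_i$ satisfy the assumptions of Theorem 1, with each $\beta_i\ge1$ smallest possible. Then there is an instance of (1) with $z_{AR}(\mathcal U)=1$ on which (4) costs exactly $\sum_i\sigma_i\beta_i$.*

*Proof.* Let $\boldsymbol s_1,\dots,\boldsymbol s_K$ be the vertices of $\mathcal U$. Take one first-stage variable $x$ of cost $1$, second-stage variables $y_1,\dots,y_K\ge0$ of cost $0$, and the constraints

$$
\sum_k y_k\boldsymbol s_k\ge\boldsymbol h,\qquad x-\sum_k y_k\ge0,\qquad x\ge1.
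$$

This instance satisfies the sign conditions of (1).

For $\boldsymbol h\ge\boldsymbol 0$ and $x\ge1$, a feasible $\boldsymbol y$ exists if and only if $\boldsymbol h\in x\,\mathcal U$. Indeed, if $\boldsymbol h/x$ is a convex combination of the $\boldsymbol s_k$, its coefficients multiplied by $x$ form a feasible $\boldsymbol y$. Conversely, let $\boldsymbol y$ be feasible. Then $\sum_k(y_k/x)\boldsymbol s_k\in\mathcal U$, because the coefficients sum to at most $1$ and $\boldsymbol 0\in\mathcal U$. Down-monotonicity now gives $\boldsymbol h/x\in\mathcal U$.

Consequently $z_{AR}(\mathcal U)=1$, and every optimal solution of (3) has $x_i=\beta_i$. The cost of (4) is $\hat x=\sum_i\sigma_i\beta_i$. ∎

## 4 Conclusion

Once the bound on the second-stage cost is treated as a first-stage variable, the analysis of GPA reduces to one fact: under the sign conditions of (1), covering is preserved by nonnegative combinations of total weight at least one, even if the first stage is then increased and the scenario decreased. One application of this fact produces the scaling factors $\beta_i$, and a second produces the weights $\sigma_i$. For down-monotone polytopes and smallest possible $\beta_i$, the resulting factor $\sum_i\sigma_i\beta_i$ is exact. In that setting, a better guarantee for the same policy must use the cost or constraint data of the instance, as [4] does for the Transportation Location Problem.
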